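# Predicting Hidden Markov Models at the Rate of Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial-time method is given for learning to predict a hidden Markov model from one observed sequence, when the hidden state space is arbitrary and unknown. The transition density is assumed square integrable and mixing, and the emission densities are Hölder of order $s$ on $[0,1]^d$. No rank, observability or identifiability condition is imposed. The predictive density given the entire past is estimated with $L^1$ error $O(n^{-s/(2s+d)+\eta})$ for every $\eta>0$. The exponent is the minimax exponent for estimating one density from independent data, so neither the hidden dimension nor the memory affects it. For finite alphabets the minimax risk is determined more precisely, as $n^{-1/2}\exp(\Theta(\sqrt{\log n}))$.

## 1 Introduction

Hidden Markov models (HMMs) describe a time series as noisy measurements of an unobserved Markov chain [1]. In tracking, econometrics and the physical sciences, the hidden state is usually continuous, and its dimension and dynamics may be unknown. The observations then have infinite memory, and their law depends on unknown functions of a variable that is never seen.

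The learning theory of HMMs is mostly a theory of finitely many states. Spectral methods run in polynomial time when the transition and emission matrices are well conditioned [2, 3], and they extend to nonparametric emissions [4, 5, 6]. Their bounds deteriorate as the smallest singular value tends to zero. Likelihood and compression methods need no such condition [7, 8], but their bounds grow with the number $K$ of states. For example, Han, Jiang and Wu [8] obtain the optimal Kullback–Leibler risk $O(K(K+|\mathcal Y|)n^{-1}\log n)$ over an alphabet $\mathcal Y$, in time $n^{O(K^2+K|\mathcal Y|)}$. For a general hidden space, the optimal rate of prediction and its attainability in polynomial time have, to our knowledge, remained open, even under strong mixing.

We determine the optimal exponent and attain it in polynomial time. Given $Y_{1:n}=(Y_1,\dots,Y_n)$, the task is to output a density $\widehat p$ for $Y_{n+1}$ with small risk
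$$
\mathbb E\,\big\|\,p(\cdot\mid Y_{1:n})-\widehat p\,\big\|_1, \tag{1}
$$
where $p(\cdot\mid Y_{1:n})$ is the prediction of the exact filter of the true model. Our estimator has risk $O(n^{-s/(2s+d)+\eta})$, where $s$ and $d$ are the smoothness and dimension of a single observation. The bound is uniform over hidden spaces, and the transition density need not be continuous. Mixing constants affect neither the exponent of the risk nor that of the running time.

The main step is an approximation theorem. The laws of $L$ consecutive observations, over all models in the class, lie close to one explicit linear space. Its dimension exceeds that needed for a single observation by an arbitrarily small exponential factor in $L$. Windows of length $L\asymp\log n$ are therefore almost free, and their law can be fitted by least squares, without estimating any hidden state or parameter.

Other approaches to large hidden spaces give different guarantees. Sharan et al. [9] assume only bounded mutual information between past and future, and need a sample exponential in the inverse error. Consistency is known for translation models [10]. Guarantees based on predictive states assume that the state has a suitable representation [11, 12]. Conditional queries remove rank conditions for finite models [13], and the kernel Bayes filter [14] handles general spaces when the hidden states are observed during training.

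Several of our tools are borrowed. A density ratio can be computed by applying a regularized inverse covariance to a feature mean, as in least-squares importance fitting [15] and kernel Bayes' rule [14]. We also use hyperbolic cross approximation [16], the splitting of an operator into parts of low rank and small norm [17], and the method of types [18], which also underlies the algorithm of [8]. Latent structure is known to give low-dimensional rates in multi-view density estimation [19]. The difficulty here is that the number of observations per window grows with $n$, so that losing a fixed factor per observation would change the exponent.

Section 2 gives the assumptions. Section 3 constructs the predictor and states its rates. Section 4 treats applications and computation, and the proofs are collected in Section 5.

## 2 Preliminaries: transition operators and observation laws

Let $(X_t)$ be a stationary Markov chain on a standard Borel space, with marginal law $\nu$ and transition density $q(x,x')$ with respect to $\nu$. Given the chain, the $Y_t$ are independent with densities $g(\cdot|X_t)$. The observation space $\mathcal Y$ is either $[0,1]^d$ with Lebesgue measure, or an alphabet of at least two symbols with the uniform probability. On $L^2(\nu)$ define
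$$
Tf(x)=\int q(x,x')f(x')\,d\nu(x'),\qquad \Pi f=\int f\,d\nu .
$$
Then $\|T\|\le1$ and $T1=T^*1=1$. Fix $B\ge2$ and $s>0$. We write $\mathcal M$ for the class of all models, on all hidden spaces, that satisfy the following.

- **(M1)** $\iint q^2\,d\nu\,d\nu\le B$, that is, $\|T\|_{\rm HS}^2\le B$.
- **(M2)** $\|T-\Pi\|\le\rho:=1-1/B$.
- **(M3)** There is a set $\mathcal C$ with $\nu(\mathcal C)\ge9/10$ such that $1/B\le q\le B$ on $\mathcal C\times\mathcal C$.
- **(S)** For every $x$, the derivatives of $g(\cdot|x)$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $B$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$.

For a finite alphabet we set $d=0$ and $s=1$, take $B\ge|\mathcal Y|$, and read (S) as the trivial bound $g\le B$.

The usual strong mixing condition, $1/B\le q\le B$ everywhere, implies (M1)–(M3). A chain with $K$ states satisfies (M1) with $B=K$, but (M1) also allows $T$ to have infinite rank. Below, $c$ and $C$ denote positive constants that depend only on $B,s,d$ and on the small parameters $\eta,\varepsilon$.

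If $D_y$ denotes multiplication by $g(y|\cdot)$, the density of a window $Y_{1:L}$ is
$$
P_L(y)=\mathbb E\prod_{t=1}^Lg(y_t|X_t)=\langle1,D_{y_1}TD_{y_2}\cdots TD_{y_L}1\rangle. \tag{2}
$$

We need two facts about dependence. First, the joint law of $Y_{\le t}$ and $Y_{\ge t+i}$ differs from the product of their laws, in $L^1$, by at most
$$
\|T^i-\Pi\|_{\rm HS}\le\sqrt B\,\rho^{\,i-1}. \tag{3}
$$
Second, functions of two windows whose starting points are $i\ge L$ apart have correlation at most $\rho^{\,i-L+1}$. Hence the average $\bar F$ of a vector-valued function $F$ over $n'$ consecutive windows satisfies
$$
\mathbb E|\bar F-\mathbb EF|^2\le\frac{2(L+B)}{n'}\,\mathbb E|F|^2. \tag{4}
$$

Finally, we recall piecewise polynomial approximation on the cube. *Generation $j$* consists of the monomials of degree less than $s$, each restricted to a dyadic cube of side $2^{-j}$. Let $\mathcal T_jg$ be the piecewise Taylor polynomial of $g(\cdot|x)$ at the centres of these cubes. There is $C_0=C_0(B,s,d)$ such that generation $j$ has at most $C_02^{dj}$ members and
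$$
\|\mathcal T_jg-\mathcal T_{j-1}g\|_\infty\le C_02^{-sj}. \tag{5}
$$
Both $\mathcal T_jg$ and $\mathcal T_{j-1}g$ lie in the span of generation $j$, with coefficients that are bounded measurable functions of $x$. Moreover $\mathcal T_jg\to g$ uniformly.

## 3 Linear expression of hidden Markov laws

### 3.1 Path features

Fix $0<\varepsilon\le\min\{s,1/2\}$, and choose $j_0\ge1$ with
$$
C_0\sum_{j>j_0}2^{-\varepsilon j}\le\varepsilon/2. \tag{6}
$$
Our dictionary $\{\psi_i\}$ consists of generation $j_0$, whose members are given *level* $0$, and the generations $j>j_0$, whose members are given level $j$. For a finite alphabet it consists of the indicators of the symbols, all of level $0$. Let $Q$ be the number of functions of level $0$. Choose $\gamma,\delta\in(0,1)$ and positive integers $r,J$, in this order, so that
$$
(2Q+2)^{2\gamma}\le e^\varepsilon,\qquad 2(B+1)\delta^{\gamma/2}\le2^{-s}\varepsilon,\qquad r=\lceil B/\delta^2\rceil,\qquad (r+1)^{4/J}\le e^\varepsilon. \tag{7}
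$$
None of these constants depends on the model or on $L$.

A *letter* is a triple $(a,w,b)$, where $a,b\in\{0,\dots,r\}$ are labels and $w$ is a nonempty string of dictionary indices. Its length is that of $w$, and its level is the sum of the levels in $w$. A *path* is a sequence of letters
$$
(0,w^1,a_1),\ (a_1,w^2,a_2),\ \dots,\ (a_{p-1},w^p,0)
$$
of total length $L$, with $a_1,\dots,a_{p-1}\ne0$. Its *type* is the multiset of its letters.

Given a budget $0\le\ell\le L$, call a multiset of letters *admissible* if

- its total length is at most $L$;
- its total level is at most $\ell$;
- its letters of length greater than $J$ have total length at most $\gamma L$.

Let $N$ be the number of admissible multisets. For each of them, define the *path feature*
$$
\phi_\tau(y)=\sum_{\text{paths of type }\tau}\ \prod_{t=1}^L\psi_{i_t}(y_t), \tag{8}
$$
where $i_1\cdots i_L$ is the concatenation of the strings along the path.

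We also need a reference density. Choose an integer $k\ge2$ with $(B^2+B)^{1/k}\le e^\varepsilon$, and let $L$ be a multiple of $k$. Partition $\mathcal Y$ into cells of equal measure on which every function satisfying (S) varies by at most $\varepsilon/2$. For a finite alphabet the cells are the symbols. This divides $\mathcal Y^{k-1}$ into a constant number $K_0$ of product cells.

Split $y\in\mathcal Y^L$ into blocks of length $k$, and let $n_i$ count the blocks whose first $k-1$ coordinates fall in product cell $i$. Put
$$
\mu(y)=K_0^{L/k}\,\frac{(K_0-1)!\,\prod_i n_i!}{(L/k+K_0-1)!}. \tag{9}
$$
This is Laplace's mixture of histograms. It is a positive probability density, it can be sampled with a Pólya urn, and it does not depend on $y_L$.

**Theorem 3.1.** *There is a constant $C$ such that the following hold for all $L$ and $\ell$ as above, with $\Lambda=Ce^{5\varepsilon L}$.*

1. *$N\le\Lambda2^{d\ell}$, and all the features can be evaluated at a point in $O(NL^2)$ operations.*
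2. *For every model satisfying (M1) and (S), there are real coefficients $\beta_\tau$ such that, on all of $\mathcal Y^L$,*
$$
P_L\le\Lambda\mu,\qquad \Big|P_L-\sum_\tau\beta_\tau\phi_\tau\Big|\le\Lambda2^{-s\ell}\mu .
$$

The ratio $P_L/\mu$ is thus nearly linear in $\Phi=(\phi_\tau/\mu)_\tau\in\mathbb R^N$. If it were exactly $\beta^\top\Phi$, we would have $\mathbb E_{P_L}\Phi=\mathbb E_\mu[\Phi\Phi^\top]\beta$. The mean on the left can be estimated from the data, and the matrix on the right by simulation. Figure 1 gives the resulting method. Its first step removes points of high leverage.

---

**Input:** $Y_{1:n}$ and the parameters $\varepsilon,L,\ell$.

**Computation:**

1. Draw $U_1,\dots,U_{n^2}$ independently from $\mu$. Put $S=\sum_i\Phi(U_i)\Phi(U_i)^\top$ and $\bar\Phi=\Phi\,\mathbf 1\{\Phi\Phi^\top\preceq S\}$.
2. Let $\widehat\Sigma$ be the average of $\bar\Phi\bar\Phi^\top$ over $n^{10}$ new draws from $\mu$.
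3. Let $\widehat m$ be the average of $\bar\Phi$ over all windows of length $L$ in $Y_{1:\lfloor n/2\rfloor}$.
4. Put $\widehat f=\widehat m^\top(\widehat\Sigma+n^{-3}S)^{+}\bar\Phi$, where $+$ denotes the pseudoinverse. Let $\widehat R$ be $\widehat f$ clipped to $[1/n,n]$.

**Output:** for the last $L-1$ observations $u$, the predictive density
$$
\widehat p(y\mid u)=\widehat R(u,y)\Big/\int_{\mathcal Y}\widehat R(u,y')\,dy'.
$$

*Figure 1: Prediction with path features.*

---

### 3.2 Convergence rates of the predictor

**Theorem 3.2.** *Let $0<\eta<s/(2s+d)$. The parameters in Figure 1 can be chosen from $B,s,d,\eta,n$ so that, for every model in $\mathcal M$ and every $t\ge n$,*
$$
\mathbb E\,\big\|p(\cdot\mid Y_{1:t})-\widehat p(\cdot\mid Y_{t-L+2:t})\big\|_1\le C\,n^{-\frac{s}{2s+d}+\eta}.
$$
*The computation takes $O(n^{12})$ arithmetic operations.*

Let $\mathcal R_n^*$ be the minimax value of (1) over $\mathcal M$. Models with one hidden state produce independent draws from a Hölder density. For these the minimax $L^1$ risk is of order $n^{-s/(2s+d)}$ [20]. Hence
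$$
\mathcal R_n^*=n^{-\frac{s}{2s+d}+o(1)}.
$$

For finite alphabets we can identify the order of the remaining factor. It is larger than every power of $\log n$, so $n^\eta$ cannot in general be replaced by a logarithmic factor.

**Theorem 3.3.** *If $\mathcal Y$ is finite, then for all sufficiently large $n$,*
$$
n^{-1/2}e^{c\sqrt{\log n}}\le\mathcal R_n^*\le n^{-1/2}e^{C\sqrt{\log n}}.
$$
*The lower bound already holds for binary observations and $1/2\le q\le3/2$.*

## 4 Prediction with path features

### 4.1 Application to long horizons

The predictor can be iterated to generate $Y_{n+1:n+H}$. The $L^1$ distance between two sequential laws is at most the sum of the distances between their one-step conditionals, averaged under the first law. Since Theorem 3.2 holds for every $t\ge n$, the generated law is within $CHn^{-s/(2s+d)+\eta}$ of the true conditional law in expectation, for every $H$.

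### 4.2 Application to nonlinear autoregression

Consider the stationary system
$$
X_{t+1}=f(X_t)+\xi_t\in\mathbb R^D,\qquad Y_t=h(X_t)+\zeta_t\in\mathbb R^d,
$$
with independent standard Gaussian noises. The unknown maps $f$ and $h$ are measurable and bounded by $F$. They may be discontinuous, and $h$ need not be injective.

**Corollary 4.1.** *For fixed $D,d,F$ and $\eta>0$, these systems can be predicted with risk $O(n^{-1/2+\eta})$ using $O(n^{12})$ operations.*

*Proof.* The law $\nu$ is a mixture of unit Gaussians whose means have norm at most $F$. Hence $|\log q(x,x')|\le2F|x'|+F^2/2$. This gives (M1), and also (M3) with $\mathcal C$ a ball.

The total variation distance between any two transition laws is at most some $\vartheta(F)<1$. The $\chi^2$ contraction coefficient of a Markov kernel is bounded by its total variation coefficient [21]. Thus $\|T-\Pi\|^2\le\vartheta(F)$, which gives (M2).

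Map each coordinate of $Y_t$ to $(0,1)$ by the logistic function. This preserves $L^1$ distances. The transformed emission densities have uniformly bounded derivatives of each order, since $e^{-(\log u)^2/2}$ vanishes at $0$ faster than any power of $u$. Apply Theorem 3.2 with $s$ large. ∎

### 4.3 Remarks on computation

After training, one evaluation of $\widehat R$ costs $O(n^2)$ operations. Since $1/n\le\widehat R\le n$, rejection sampling draws exactly from $\widehat p(\cdot\mid u)$ in at most $n^2$ expected trials. For the same reason, Monte Carlo integration gives the normalizing constant to inverse-polynomial relative accuracy in polynomial time.

The results concern exponents. The power $12$ has not been optimized, and the constants grow very rapidly with $B$ and $1/\eta$, so the algorithm as stated is not practical. We do not claim polynomial dependence on the number of states, which for general HMMs is obstructed by noisy parity [2]. The upper bound in Theorem 3.3 uses exhaustive search, and we do not know whether its factor $e^{C\sqrt{\log n}}$ is attainable in polynomial time.

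## 5 Proofs

We first show that $\mu$ dominates a slightly inflated version of $P_L$, namely
$$
\bar P(y)=\mathbb E\prod_{t=1}^L\big(g(y_t|X_t)+\varepsilon\big)\ \ge\ \max\{P_L(y),\varepsilon^L\}.
$$

**Lemma 5.1.** *Under (M1) and (S), $\bar P\le Ce^{4\varepsilon L}\mu$.*

*Proof.* Fix a point in each cell, and let $y^\circ$ be the chosen point in the cell of $y$. Put $\tilde g(y|x)=g(y^\circ|x)+3\varepsilon/2$, so that $g+\varepsilon\le\tilde g\le g+2\varepsilon$. For $z\in\mathcal Y^{k-1}$, let
$$
F(z)=T\tilde D_{z_1}T\cdots\tilde D_{z_{k-1}}T,
$$
where $\tilde D_y$ is multiplication by $\tilde g(y|\cdot)$. The integral kernel of $F(z)$ is
$$
(x,x')\mapsto\mathbb E\Big[q(x,X_1)\,q(X_{k-1},x')\prod_{t<k}\tilde g(z_t|X_t)\Big].
$$
By Minkowski's inequality,
$$
\|F(z)\|\le\|F(z)\|_{\rm HS}\le h(z):=\mathbb E\Big[V\prod_{t<k}\tilde g(z_t|X_t)\Big],\qquad V=\|q(\cdot,X_1)\|_2\,\|q(X_{k-1},\cdot)\|_2 .
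$$
Cauchy–Schwarz and (M1) give $\mathbb EV\le B$. The function $h$ is constant on product cells, and
$$
(B+1)\int h\le(B^2+B)e^{2\varepsilon k}\le e^{3\varepsilon k}.
$$

Let $z^i$ be the first $k-1$ coordinates of block $i$. In $\bar P$, bound the last factor of each block by $B+1$ and the other factors by $\tilde g$. With $h^\circ=h/\int h$, this gives
$$
\bar P(y)\le(B+1)^{L/k}\langle1,F(z^1)\cdots F(z^{L/k})1\rangle\le e^{3\varepsilon L}\prod_ih^\circ(z^i).
$$
Under any independent and identically distributed law, a sequence of cells with counts $(n_i)$ has probability at most $\prod_i n_i!/(L/k)!$. Comparing with (9),
$$
\prod_ih^\circ(z^i)\le\binom{L/k+K_0-1}{K_0-1}\mu(y)\le(L+1)^{K_0}\mu(y)\le Ce^{\varepsilon L}\mu(y).\qquad∎
$$

**Proof of Theorem 3.1.** The bound $P_L\le\Lambda\mu$ follows from Lemma 5.1. We truncate $P_L$ twice, group the remaining terms by type, and count the types.

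*Truncating levels.* Put $g_0=\mathcal T_{j_0}g$, and $g_j=\mathcal T_jg-\mathcal T_{j-1}g$ for $j>j_0$. For a finite alphabet there is only $g_0=g$. Sums over levels run through $\{0\}\cup\{j>j_0\}$. We have $g=\sum_jg_j$, and (5) and (6) give $|g_0|\le g+\varepsilon/2$. Hence
$$
\sum_j2^{(s-\varepsilon)j}|g_j|\le g+\varepsilon,\qquad \sum_j\|g_j\|_\infty\le B+1. \tag{10}
$$
Let
$$
P'(y)=\sum_{j_1+\dots+j_L\le\ell}\mathbb E\prod_tg_{j_t}(y_t|X_t).
$$
Every omitted term satisfies $1\le2^{(s-\varepsilon)(j_1+\dots+j_L-\ell)}$. The first inequality in (10) therefore gives
$$
|P_L-P'|\le2^{-(s-\varepsilon)\ell}\,\bar P. \tag{11}
$$

*Truncating runs.* By (M1), the $(r+1)$st singular value of $T$ is at most $\delta$. The singular value decomposition gives
$$
T=T_0+\Gamma,\qquad T_0f=\sum_{a=1}^ru_a\langle v_a,f\rangle,\qquad \|T_0\|,\|u_a\|,\|v_a\|\le1,\qquad\|\Gamma\|\le\delta .
$$
Write each term of $P'$ in the operator form (2), and expand each of its $L-1$ factors $T$ as $T_0+\Gamma$. In each resulting term, the factors $T_0$ cut $\{1,\dots,L\}$ into *runs*. A run of length $p$ contains $p-1$ factors $\Gamma$.

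Discard the terms in which runs longer than $J$ cover more than $\gamma L$ positions, and call the remainder $P''$. Each discarded term has at least $\gamma L/2$ factors $\Gamma$. By (10), (7) and $\ell\le L$,
$$
|P'-P''|\le2^L(B+1)^L\delta^{\gamma L/2}\le2^{-sL}\varepsilon^L\le2^{-s\ell}\bar P. \tag{12}
$$
Equations (11) and (12), with Lemma 5.1, give $|P_L-P''|\le Ce^{5\varepsilon L}2^{-s\ell}\mu$.

*Grouping by type.* Expand each $g_j$ in the dictionary functions of level $j$. Let $M_i$ be multiplication by the coefficient of $\psi_i$, which is a function of $x$. Put $u_0=v_0=1$. To a letter $\alpha=(a,w,b)$ of length $p$, attach the number
$$
\theta_\alpha=\langle v_a,M_{w_1}\Gamma M_{w_2}\cdots\Gamma M_{w_p}u_b\rangle. \tag{13}
$$
Substituting the formula for $T_0$ turns $P''$ into a finite sum over paths, with one letter for each run. A path contributes the product of its $\theta_\alpha$ times $\prod_t\psi_{i_t}(y_t)$.

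The paths that survive both truncations are exactly those of admissible type. Because the model is time homogeneous, $\theta_\alpha$ does not depend on where the letter occurs. The product $\beta_\tau=\prod_{\alpha\in\tau}\theta_\alpha$, taken with multiplicity, thus depends only on the type. Therefore $P''=\sum_\tau\beta_\tau\phi_\tau$, which proves assertion 2.

*Counting types.* Call a letter *ordinary* if its length is at most $J$ and its level is at most $J/\gamma$. There is a constant number $K_1$ of ordinary letters. The ordinary part of an admissible multiset can thus be chosen in at most $(L+1)^{K_1}$ ways.

The other letters are of two kinds. Those longer than $J$ number at most $\gamma L/J$ and have total length at most $\gamma L$. Those of length at most $J$ and level above $J/\gamma$ number at most $\gamma\ell/J\le\gamma L/J$, and so also have total length at most $\gamma L$.

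List these non-ordinary letters in any order. The list is determined by its concatenated string, of some length $p\le\min\{2\gamma L,L\}$, together with the cut points and at most $4L/J$ labels. By (6), the number of strings of length $p$ and total level at most $\ell$ is at most
$$
2^{(d+\varepsilon)\ell}\Big(\sum_i2^{-(d+\varepsilon)\,\mathrm{level}(i)}\Big)^p\le2^{(d+\varepsilon)\ell}(Q+1)^p .
$$
There are at most $2^p$ choices of cut points. Hence, by (7),
$$
N\le(L+1)^{K_1+1}\,2^{(d+\varepsilon)\ell}\,(2Q+2)^{2\gamma L}\,(r+1)^{4L/J}\le Ce^{4\varepsilon L}2^{d\ell}.
$$

*Evaluation.* Every sub-multiset of an admissible multiset is admissible. For each admissible $\tau$ and each label $b$, form the analogue of (8) over initial pieces of paths that have type $\tau$ and end in $b$. Removing the last letter expresses this sum through at most $L$ sums for smaller multisets, each multiplied by at most $L$ dictionary values. The dependencies can be tabulated once, after which the recursion costs $O(NL^2)$ operations per point. ∎

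The next lemma bounds the error of the least-squares step. Write $R=P_L/\mu$.

**Lemma 5.2.** *If $N\le n$, $1\le\Lambda\le n$ and $L\le n/4$, then*
$$
\mathbb E\|\widehat R-R\|_{L^2(\mu)}^2\le CL\Lambda^2\Big(2^{-2s\ell}+\frac{2^{d\ell}}n\Big).
$$

*Proof.* Let $\mathcal G=\{\Phi\Phi^\top\preceq S\}$. Add one more draw from $\mu$ to the $U_i$, and let $S'$ be the sum of all $n^2+1$ outer products. The leverages $\Phi(U_i)^\top S'^{+}\Phi(U_i)$ sum to at most $N$, so at most $2N$ of them exceed $1/2$. If the leverage of the added point is at most $1/2$, its outer product is at most $S'/2$, and the point lies in $\mathcal G$. By exchangeability,
$$
\mathbb E\,\mu(\mathcal G^c)\le\frac{2N}{n^2+1}\le\frac2n. \tag{14}
$$

Condition on $S$, and put $\Psi=(S^+)^{1/2}\bar\Phi$. Then $|\Psi|\le1$ and $\bar\Phi=S^{1/2}\Psi$. Define
$$
\Sigma=\mathbb E_\mu\Psi\Psi^\top,\qquad m=\mathbb E_{P_L}\Psi=\mathbb E_\mu[R\Psi],\qquad\lambda=n^{-3}.
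$$
Let $\Sigma'$ and $m'$ be the averages in steps 2 and 3 with $\Psi$ in place of $\bar\Phi$, and set
$$
b_0=(\Sigma+\lambda I)^{-1}m,\qquad b_1=(\Sigma+\lambda I)^{-1}m',\qquad b_2=(\Sigma'+\lambda I)^{-1}m'.
$$
Then $\widehat f=b_2^\top\Psi$. We bound three errors, with function norms taken in $L^2(\mu)$.

First, $b_0$ minimizes $\|b^\top\Psi-R\|^2+\lambda|b|^2$. Compare it with $b=S^{1/2}\beta$, where $\beta$ comes from Theorem 3.1. For this vector, $b^\top\Psi=\mathbf 1_{\mathcal G}\,\beta^\top\Phi$ and $|b|^2=\sum_i(\beta^\top\Phi(U_i))^2\le4n^2\Lambda^2$. Thus
$$
\|b_0^\top\Psi-R\|^2\le\Lambda^2\big(2^{-2s\ell}+\mu(\mathcal G^c)+4/n\big).
$$

Second, by (4) and $P_L\le\Lambda\mu$,
$$
\mathbb E\|(b_1-b_0)^\top\Psi\|^2\le\mathbb E\big|(\Sigma+\lambda I)^{-1/2}(m'-m)\big|^2\le\frac{CL\Lambda}{n}\operatorname{tr}\big[(\Sigma+\lambda I)^{-1}\Sigma\big]\le\frac{CL\Lambda N}n .
$$

Third, $(\Sigma+\lambda I)(b_2-b_1)=(\Sigma-\Sigma')b_2$ and $|b_2|\le1/\lambda$. Hence
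$$
\mathbb E\|(b_2-b_1)^\top\Psi\|^2\le\lambda^{-3}\,\mathbb E\|\Sigma-\Sigma'\|_{\rm HS}^2\le n^9\,n^{-10}=1/n .
$$

Average over $S$ using (14), and substitute $N\le\Lambda2^{d\ell}$. Finally, $0\le R\le n$ implies $|\widehat R-R|\le|\widehat f-R|+1/n$. ∎

We now show that a logarithmic window suffices. Forgetting under local minorization is studied in [22]. For a version that is uniform over $\mathcal M$, we use the exchange argument of disagreement percolation [23].

**Lemma 5.3.** *There are $c_1,C_1>0$, depending only on $B$, such that for all $L\ge2$ and $t\ge L-1$,*
$$
\mathbb E\big\|p(\cdot\mid Y_{1:t})-p(\cdot\mid Y_{t-L+2:t})\big\|_1\le C_1e^{-c_1L}.
$$

*Proof.* Shift time so that the short history is $W=Y_{1:L-1}$. Let $X'_{1:L}$ be a conditionally independent copy of $X_{1:L}$ given $W$. Given $(X_1,W)$, the state $X_L$ is independent of earlier observations. By convexity and data processing, the left side is at most
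$$
\mathbb E\,\big\|\operatorname{Law}(X_1,X_L\mid W)-\operatorname{Law}(X_1,X'_L\mid W)\big\|_1. \tag{15}
$$

Write $q=q_1+q_0$, where $q_1(x,x')=B^{-1}\mathbf 1_{\mathcal C}(x)\mathbf 1_{\mathcal C}(x')$ and, by (M3), $q_0\ge0$. Given the two trajectories, mark each edge $(i,i+1)$ of each independently, with probability $q_1/q$ evaluated at its endpoints. Given $W$, a trajectory with marks $e_i\in\{0,1\}$ has density proportional to
$$
\prod_{i<L}g(Y_i|x_i)\,q_{e_i}(x_i,x_{i+1}).
$$
Let $\mathcal E$ be the event that some edge is marked in both copies. On $\mathcal E$, exchange the two trajectories and their marks after the first such edge. This map is an involution, and it preserves the joint density because $q_1$ has product form. It fixes $X_1$ and exchanges $X_L$ with $X_L'$. Hence (15) is at most $2\Pr(\mathcal E^c)$.

Unconditionally, each copy is the stationary chain. We use Hoeffding's inequality for Markov chains [24]: under (M2), for $f$ with values in $[0,1]$,
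$$
\Pr\Big(\frac1L\sum_{i\le L}f(X_i)\ge\nu(f)+u\Big)\le\exp\Big(-2\,\frac{1-\rho}{1+\rho}\,u^2L\Big).
$$
Except with probability $2e^{-L/(100B)}$, each copy therefore has at most $L/5$ positions outside $\mathcal C$. In that case at least $L/5-1$ edges have their endpoints in $\mathcal C$ in both copies. Each of these edges is independently marked in both copies with probability at least $B^{-4}$. Thus
$$
\Pr(\mathcal E^c)\le2e^{-L/(100B)}+(1-B^{-4})^{L/5-1}.\qquad∎
$$

**Proof of Theorem 3.2.** Put $A=\max\{2,1/c_1\}$ and $\varepsilon=\min\{\eta/(6A),s,1/2\}$. Let $L$ be the least multiple of $k$ with $L\ge A\log n$, and let $\ell=\lfloor(\log_2n)/(2s+d)\rfloor$. Then $\ell\le L$ and $\Lambda\le Cn^{5\eta/6}$. The hypotheses of Lemma 5.2 hold for all $n$ above a constant. For smaller $n$ any output will do, since the loss is at most $2$.

With $\widehat P=\widehat R\mu$, Lemma 5.2 gives
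$$
\mathbb E\|\widehat P-P_L\|_1\le\mathbb E\|\widehat R-R\|_{L^2(\mu)}\le Cn^{-\frac s{2s+d}+\eta}.
$$
Since $\mu$ does not depend on $y_L$, the predictor $\widehat p$ is the conditional density of $\widehat P$ in its last coordinate. Comparing both terms below with $\widehat P$, and then comparing marginals, we obtain
$$
\iint\big|P_L(u,y)-P_{L-1}(u)\,\widehat p(y\mid u)\big|\,dy\,du\le2\|P_L-\widehat P\|_1. \tag{16}
$$
The left side of (16) is the prediction error, relative to $p(\cdot\mid u)$, on an independent history $u$.

The actual history $Y_{t-L+2:t}$ begins at least $n/4$ steps after the training data end. By (3), replacing the independent history by the actual one costs at most $Ce^{-cn}$. By Lemma 5.3, passing to the full past costs at most $C_1/n$. This proves the risk bound.

The running time is dominated by step 2, which costs $O(n^{10}(N^2+NL^2))=O(n^{12})$. ∎

**Proof of Theorem 3.3.** *Upper bound.* Take $L=\lceil A\log n\rceil$. Repeat the expansion into runs, now with
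$$
J=\lceil\sqrt L\rceil,\qquad\delta=(2eB)^{-\sqrt L},\qquad r=\lceil B/\delta^2\rceil .
$$
Discard every term that contains a run longer than $J$. The pointwise error is at most $(2B)^L\delta^J\le e^{-L}$.

What remains is a fixed polynomial in the numbers (13) for letters of length at most $J$. There are at most $(r+1)^2|\mathcal Y|^{J+1}=e^{O(\sqrt L)}$ such numbers, and $|\theta_\alpha|\le B^{|w|}$, where $|w|$ is the length of the letter. At each $y$, the polynomial is a sum of at most $(2r+2)^L$ monomials, each involving letters of total length $L$. Rounding every $\theta_\alpha/B^{|w|}$ to a grid in $[-1,1]$ of mesh $e^{-CL^{3/2}}$ thus changes its value by at most $e^{-L}$.

It follows that the densities $P_L$ have an $L^1$ net $\mathcal N$ of radius $4e^{-L}$, consisting of densities, with $\log|\mathcal N|\le e^{C\sqrt L}$. From $n'$ independent observations, the minimum distance estimate over a finite net has expected $L^1$ error at most three times the radius plus $C\sqrt{\log(2|\mathcal N|)/n'}$ [25, Chapters 6 and 7].

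Apply this estimate to $n'\asymp n/\log n$ windows from the first half of the data, separated by gaps of length $C\log n$. By (3), their joint law is within $1/n$ of the product law. Equations (16) and (3) and Lemma 5.3 finish the argument as before.

*Lower bound.* The symbols $j$ and $k$ are reused in this part. Put
$$
j=\big\lfloor\tfrac12\sqrt{\log_2n}\big\rfloor,\qquad k=j+2,\qquad\omega=c_0\sqrt{2^j/n},\qquad\kappa=\omega^{1/k},
$$
where $c_0$ is a small absolute constant. For large $n$ we have $\kappa\le2^{-k}$.

A hidden state is $x=(a,\zeta)$, where $a\in\{\pm1\}$ and $\zeta$ assigns a sign $\zeta_u$ to every $\pm1$ string $u$ of length at most $j$. The law $\nu$ is uniform, and the state emits $a$. For $\sigma:\{\pm1\}^j\to\{\pm1\}$, define
$$
q_\sigma(x,x')=1+\kappa\Big(a\,\zeta'_{\emptyset}+\sum_{|u|<j}\zeta_u\zeta'_{ua}+\sum_{|u|=j}\sigma(u)\,\zeta_u\,a'\Big),
$$
where $ua$ is $u$ followed by $a$. The bracket has $2^{j+1}$ terms, each with mean zero in $x$ and in $x'$. So $q_\sigma$ is a transition density with stationary law $\nu$ and values in $[1/2,3/2]$, and the model belongs to $\mathcal M$.

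Let $Z_t=2^t\Pr_\sigma(Y_{1:t}=y_{1:t})$. Expand the product of transition densities and average over the signs $\zeta$. A term survives only if, at each time, the two adjacent edges use the same coordinate of $\zeta$ or neither uses one. The surviving terms are thus collections of edge-disjoint chains. A chain consists of the first term of the bracket, then $j$ terms from the first sum, then one term from the second sum. The chain from time $t-k$ to time $t$ has weight $\omega h_t$, where
$$
h_t=y_{t-k}\,\sigma(y_{t-k+1:t-2})\,y_t .
$$
Hence $Z_t=1$ for $t\le k$, and $Z_t=Z_{t-1}+\omega h_tZ_{t-k}$ for $t>k$. Since $k\omega\to0$, induction gives $|Z_t/Z_{t-1}-1|\le2\omega$. It follows that for $t>k$,
$$
\Pr\nolimits_\sigma(y_t\mid y_{1:t-1})=\tfrac12\big(1+\omega h_t+O(k\omega^2)\big). \tag{17}
$$

Let $\sigma^u$ be $\sigma$ with its value at $u$ reversed. At any given position the string $u$ occurs with probability at most $2^{1-j}$. By (17) and the chain rule, the Kullback–Leibler divergence between the laws of $Y_{1:n}$ under $\sigma$ and $\sigma^u$ is at most
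$$
Cn\big(\omega^22^{-j}+k^2\omega^4\big)=Cc_0^2+o(1).
$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The same bound holds for the laws of $Y_{1:n-j-1}$. Every later symbol has conditional probability at least $(1-2\omega)/2$ under both models. Therefore
$$
\sum_{y_{1:n}:\ y_{n-j:n-1}=u}\min\{\Pr\nolimits_\sigma(y_{1:n}),\Pr\nolimits_{\sigma^u}(y_{1:n})\}\ge\tfrac12(1-2\omega)^{j+1}2^{-j}\ge2^{-j-2}.
$$

On each history in this sum, (17) shows that the two predictive laws of $Y_{n+1}$ are at least $\omega$ apart in $L^1$. The losses of any prediction under the two models thus add to at least $\omega$. Draw $\sigma$ uniformly, pair it with $\sigma^u$ on the histories with $y_{n-j:n-1}=u$, and sum over the $2^j$ strings $u$. This gives
$$
\mathcal R_n^*\ge\omega/8\ge n^{-1/2}e^{c\sqrt{\log n}}
$$
for large $n$. ∎
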